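\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Pmat}{\mathbf{P}}
\newcommand{\Pzero}{\mathbf{P}_0}
\newcommand{\Qzero}{\mathbf{Q}_0}
\newcommand{\Ezero}{\mathbf{E}_0}
\newcommand{\Ezerof}{\mathbf{E}_0^{f}}
\newcommand{\Umat}{\mathbf{U}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\lin}{span}

\title{Short Proofs of Sign Propagation for Fully Semimonotone Matrices and of Stone's Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh proved that the nonzero principal minors of a fully semimonotone matrix have constant sign on each component of the graph that joins index sets differing in one element. We obtain this theorem from a single application of Cramer's rule. His further theorems on $\Qzero$-matrices are special cases of Stone's conjecture that every fully semimonotone $\Qzero$-matrix is a $\Pzero$-matrix, which Miri and Effati recently proved using degree theory. We give a self-contained proof of the conjecture by induction on the order, using only linear algebra and convexity. It shows that a real square matrix $A$ is a $\Pzero$-matrix whenever its full complementary cones have disjoint interiors and cover the cone generated by the columns of $[I,-A]$.
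\end{abstract}

\noindent\textbf{Keywords:} Linear complementarity problem, Fully semimonotone matrices, Principal minors, Complementary cones, Schur complement

\smallskip
\noindent\textbf{MSC Classification:} 90C33, 15A15, 15B48

\section{Introduction}
\label{sec:intro}

Given $A\in\RR^{n\times n}$ and $q\in\RR^n$, the \emph{linear complementarity problem} $(q,A)$ is the system
\begin{equation}
  \label{eq:lcp}
  w=Az+q,\qquad w\ge0,\quad z\ge0,\qquad w^tz=0 .
\end{equation}
It is \emph{feasible} if all the conditions except possibly the last can be met. Three matrix classes concern us. In $\Qzero$, every feasible problem has a solution. In $\Pzero$, no principal minor is negative. In $\Ezerof$, the class of \emph{fully semimonotone} matrices \cite{CottleStone}, every principal pivotal transform (PPT) is semimonotone.

Stone \cite{Stone} showed that $\Umat\cap\Qzero\subseteq\Pzero$ for a subclass $\Umat$ of $\Ezerof$ defined by a uniqueness property, and conjectured that
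\begin{equation}
  \label{eq:stone}
  \Ezerof\cap\Qzero\subseteq\Pzero .
\end{equation}
Murthy and Parthasarathy \cite{MP} settled the orders $n\le4$. Murthy, Parthasarathy and Sridhar \cite{MPS} settled the case in which the complementary cones have no partial incidence.

Ghosh \cite{Ghosh} examined what can be said without $\Qzero$. His main theorem (Theorem~3.3 there) is that, for $A\in\Ezerof$, the sign of a principal minor is constant on each component of the graph of nonvanishing principal minors. Adding the hypothesis $\Qzero$, he excluded negative minors of orders two and three, and two of three possible shapes of order four (Theorems~5.6, 5.7 and~5.10). A preprint of Cao \cite{Cao} then treated \eqref{eq:stone} for $n\le6$.

Miri and Effati \cite{ME} proved \eqref{eq:stone} for all $n$. By a reduction to triangular form and an induction with explicit estimates, they show that every strongly degenerate complementary cone of dimension $n-1$ lies on the boundary of the set of solvable right-hand sides. They then apply the invariance theorem for the local degree \cite[Theorem~6.1.17]{CPS}.

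\paragraph{Contributions.}
We give simpler proofs of these results.
\begin{itemize}
  \item \emph{Sign propagation} (Theorem~\ref{thm:sign}). Ghosh's main theorem is proved for every $A\in\Ezerof$ by Cramer's rule alone. The identity for the minors of a PPT, on which his proof rests, is not needed, and neither are Schur complements. His deduction from that identity was already short, so the saving here is modest; Remark~\ref{rmk:ghosh} says exactly what it is.
  \item \emph{Stone's conjecture} (Theorem~\ref{thm:tiling}, Corollary~\ref{cor:stone}). The larger saving concerns $\Qzero$. For $A\in\Ezerof\cap\Qzero$, the full complementary cones tile a convex cone. We show that this property survives if we add any $t>0$ to the last diagonal entry and take the Schur complement of that entry. Induction gives \eqref{eq:stone}, and with it the three theorems of Ghosh just mentioned. The proof uses no degree theory, no normal form and no analysis of strongly degenerate cones.
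\end{itemize}

Definitions are collected in Section~\ref{sec:prelim}, and the sign theorem is proved in Section~\ref{sec:sign}. The examples of Section~\ref{sec:examples} prepare for the induction, which occupies Section~\ref{sec:stone}. Section~\ref{sec:discussion} compares the arguments.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
Index sets are subsets of $\{1,\dots,n\}$, and $\bar\alpha$ is the complement of $\alpha$. We write $A_{\alpha\beta}$ for the submatrix on rows $\alpha$ and columns $\beta$, $A_{\cdot j}$ for column $j$ of $A$, and $e_j$ for column $j$ of $I$. The empty matrix has determinant $1$.

\subsection{Matrix classes and PPTs}

\begin{definition}
  A square matrix $M$ is \emph{semimonotone}, $M\in\Ezero$, if each nonzero $x\ge0$ has an index $k$ with $x_k>0$ and $(Mx)_k\ge0$. An index set $\alpha$ is \emph{valid} for $A$ if $\det A_{\alpha\alpha}\ne0$. The corresponding PPT, with the indices of $\alpha$ displayed first, is
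  \[
    A^\alpha=\begin{pmatrix}
      A_{\alpha\alpha}^{-1} & -A_{\alpha\alpha}^{-1}A_{\alpha\bar\alpha}\\[2pt]
      A_{\bar\alpha\alpha}A_{\alpha\alpha}^{-1} & A_{\bar\alpha\bar\alpha}-A_{\bar\alpha\alpha}A_{\alpha\alpha}^{-1}A_{\alpha\bar\alpha}
    \end{pmatrix},
    \qquad A^\emptyset=A .
  \]
  We write $A\in\Ezerof$ if $A^\alpha\in\Ezero$ for all valid $\alpha$.
\end{definition}

\subsection{Complementary cones}

This subsection is not used in Section~\ref{sec:sign}. Let $D(A)$ be the convex cone generated by the columns of $[I,-A]$. The \emph{complementary cone} $C_\alpha\subseteq D(A)$ is generated by $-A_{\cdot j}$ for $j\in\alpha$ and $e_j$ for $j\notin\alpha$. Writing $q=w-Az$ shows that $(q,A)$ is feasible exactly when $q\in D(A)$, and solvable exactly when $q$ lies in some $C_\alpha$. The generators of $C_\alpha$ are linearly independent exactly when $\alpha$ is valid, and $C_\alpha$ is then called \emph{full}.

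\begin{definition}
  We call $A$ a \emph{tiling matrix}, and its full cones \emph{tiles}, if
  \begin{enumerate}[label=(T\arabic*),leftmargin=*]
    \item $C_\alpha$ and $C_\beta$ have disjoint interiors whenever $\alpha\ne\beta$ are valid;
    \item the full cones cover $D(A)$.
  \end{enumerate}
\end{definition}

A tile is the closure of its interior, so by (T1) an interior point of one tile belongs to no other tile. To verify (T2), it suffices to cover the points of $D(A)$ outside finitely many proper subspaces. Indeed, these points are dense in the convex set $D(A)\supseteq\RR^n_+$, and the union of the full cones is closed.

\section{Sign propagation of principal minors}
\label{sec:sign}

\begin{definition}[\cite{Ghosh}]
  The graph $\G(A)$ has the valid index sets, including $\emptyset$, as its vertices. Two of them are joined if their symmetric difference has one element.
\end{definition}

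\begin{theorem}[Ghosh]
  \label{thm:sign}
  If $A\in\Ezerof$, then the sign of $\det A_{\alpha\alpha}$ is constant on each connected component of $\G(A)$, and it is positive on the component containing $\emptyset$.
\end{theorem}
\begin{proof}
  Every edge joins valid sets $\alpha$ and $\beta=\alpha\setminus\{j\}$ for some $j\in\alpha$. By Cramer's rule,
  \begin{equation}
    \label{eq:cramer}
    \frac{\det A_{\beta\beta}}{\det A_{\alpha\alpha}}=(A_{\alpha\alpha}^{-1})_{jj}=(A^\alpha e_j)_j\ge0 ,
  \end{equation}
  where the inequality is the semimonotonicity of $A^\alpha$ at $x=e_j$. So the sign does not change along an edge, and at $\emptyset$ it is positive.
\end{proof}

\begin{remark}[Relation to \cite{Ghosh}]
  \label{rmk:ghosh}
  That the PPTs have nonnegative diagonals is noted in \cite[Remark~1.2]{MP}. Ghosh combines this with a formula for all principal minors of a PPT, which he proves using density, composition of pivots and Schur complements \cite[Lemma~2.4]{Ghosh}. He also remarks that the diagonal case follows from two formulas: the cofactor formula for $j\in\alpha$ and Schur's formula for $j\notin\alpha$. Our one additional observation is that the second case never arises if each edge is read from its larger end.
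\end{remark}

\begin{remark}[The exact hypothesis]
  \label{rmk:exact}
  The first equality in \eqref{eq:cramer} holds for any real $A$, any valid $\alpha$ and any $j\in\alpha$, and both sides vanish if $\beta$ is not valid. Hence the conclusion of Theorem~\ref{thm:sign} holds \emph{if and only if} the inverse of every nonsingular principal submatrix of $A$ has nonnegative diagonal.
\end{remark}

\section{Examples}
\label{sec:examples}

\begin{example}[Neither tiling condition suffices for $\Pzero$]
  \label{ex:J}
  Take $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, as in \cite[Example~4.1]{Ghosh}. Both $J$ and $-J$ have determinant $-1$, and their graphs consist of the isolated vertices $\emptyset$ and $\{1,2\}$.

  The only PPT of $J$ is $J\ge0$, so $J\in\Ezerof$. Its full cones are $\RR^2_+$ and $-\RR^2_+$, while $D(J)=\RR^2$. Thus (T1) holds and (T2) fails.

  Both full cones of $-J$ equal $\RR^2_+=D(-J)$, so (T2) holds and (T1) fails. This matrix satisfies the condition of Remark~\ref{rmk:exact} without being semimonotone.
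\end{example}

\begin{example}[Deleting an index can destroy a tiling]
  \label{ex:cycle}
  Let
  \[
    A=\begin{pmatrix}0&1&0\\0&0&-1\\-1&0&0\end{pmatrix}.
  \]
  The two full cones are generated by $e_1,e_2,e_3$ and by $-e_1,e_2,e_3$, and they tile $D(A)=\RR\times\RR^2_+$. The leading submatrix $M=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ is not a tiling matrix, since $D(M)=\RR\times\RR_+$ and its only full cone is $\RR^2_+$.

  Instead, add $t>0$ to $a_{33}$ and take the Schur complement of that entry. The result is $\left(\begin{smallmatrix}0&1\\-1/t&0\end{smallmatrix}\right)$, whose two full cones do tile $\RR\times\RR_+$.
\end{example}

\section{Stone's conjecture}
\label{sec:stone}

We begin with two classical facts and include their proofs. The uniqueness argument in the first goes back to Cottle and Stone \cite{CottleStone}; see also \cite[Theorem~6.6.6]{CPS}. The second is the separation property familiar from \cite{STW} and \cite[Chapter~3]{Murty}.

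\begin{lemma}
  \label{lem:start}
  Every $A\in\Ezerof\cap\Qzero$ is a tiling matrix.
\end{lemma}
\begin{proof}
  As $A\in\Qzero$, the complementary cones cover $D(A)$. Those that are not full lie in proper subspaces, so (T2) holds.

  Let $q$ be interior to a full cone $C_\alpha$. Solving for $z_\alpha$ turns $w=Az+q$ into $y=A^\alpha x+q'$, where $x=(w_\alpha,z_{\bar\alpha})$, $y=(z_\alpha,w_{\bar\alpha})$, and $q'>0$ lists the coordinates of $q$ in the generators of $C_\alpha$. A solution of \eqref{eq:lcp} has $(A^\alpha x)_k=-q'_k<0$ whenever $x_k>0$, so semimonotonicity forces $x=0$. The solution is therefore unique, and its $z$ has support $\alpha$. Thus $q$ determines $\alpha$, which is (T1).
\end{proof}

Put $\kappa=\{1,\dots,n-1\}$. For $\sigma\subseteq\kappa$, let $B_\sigma\subseteq\RR^n$ be the cone generated by $-A_{\cdot j}$ for $j\in\sigma$ and $e_j$ for $j\in\kappa\setminus\sigma$. Fix $t>0$ and set
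\[
  u=te_n,\qquad v=-A_{\cdot n},\qquad d=u-v .
\]
Then $C_\sigma=B_\sigma+\RR_+u$ and $C_{\sigma\cup\{n\}}=B_\sigma+\RR_+v$.

\begin{lemma}[Separation]
  \label{lem:sep}
  Let $A$ be a tiling matrix. If $B_\sigma$ spans a hyperplane, then $u$ and $v$ do not lie strictly on the same side of it. In particular, $a_{nn}\ge0$.
\end{lemma}
\begin{proof}
  Otherwise $C_\sigma$ and $C_{\sigma\cup\{n\}}$ are tiles, and $u=\lambda v+y$ with $\lambda>0$ and $y\in\lin B_\sigma$. For $x$ in the relative interior of $B_\sigma$ and small $\varepsilon>0$, the point $x+\varepsilon u=(x+\varepsilon y)+\varepsilon\lambda v$ is interior to both, contrary to (T1). The last assertion is the case $\sigma=\emptyset$.
\end{proof}

The next lemma is the new step.

\begin{lemma}[Reduction]
  \label{lem:reduce}
  If $A$ is a tiling matrix of order $n\ge2$ and $t>0$, then
  \[
    \widehat A=A_{\kappa\kappa}-\frac{A_{\kappa n}A_{n\kappa}}{a_{nn}+t}
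  \]
  is a tiling matrix of order $n-1$.
\end{lemma}
\begin{proof}
  Define $\pi:\RR^n\to\RR^{n-1}$ by $\pi(x)=x_\kappa-x_nA_{\kappa n}/(a_{nn}+t)$. Its kernel is $\RR d$. For $j\in\kappa$ it sends $e_j$ to $e_j$ and $A_{\cdot j}$ to $\widehat A_{\cdot j}$. Hence $D(\widehat A)\subseteq\pi(D(A))$, and the complementary cones of $\widehat A$ are the sets $\pi(B_\sigma)$. Call $B_\sigma$ a \emph{base} if $\pi(B_\sigma)$ is full, that is, if $B_\sigma$ spans a hyperplane not containing $d$.

  Each tile of $A$ is a \emph{$u$-tile} $B_\sigma+\RR_+u$ or a \emph{$v$-tile} $B_\sigma+\RR_+v$. In either case, Lemma~\ref{lem:sep} gives a linear form $h$ vanishing on $B_\sigma$ with
  \begin{equation}
    \label{eq:h}
    h(u)\ge0\ge h(v),\qquad h(d)>0,
  \end{equation}
  so $B_\sigma$ is a base. The rest of the proof is symmetric under exchanging $u$ with $v$ and replacing $d$ by $-d$.

  A \emph{wall} is a hyperplane spanned by columns of $[I,-A]$. Every base, and every facet of a tile, spans a wall. A line parallel to $d$ is \emph{generic} if it lies in no wall and none of its points lies on two distinct walls. The other lines parallel to $d$ are mapped by $\pi$ into finitely many proper subspaces of $\RR^{n-1}$. We order each line in the direction of $d$.

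  \smallskip\noindent\emph{Proof of (T2).}
  It suffices to show that a generic line $\ell$ that meets $D(A)$ meets a base. Suppose it meets none. It meets some tile, and by symmetry we may assume that this is a $u$-tile. By \eqref{eq:h}, the intersection of $\ell$ with each $u$-tile is bounded below, and it is closed. So there is a first point $p$ of $\ell$ that lies in a $u$-tile. Write $p=x+su$ with $x$ in the base of that tile. Since $p$ lies in no base, $s>0$.

  The earlier point $p-sd=x+sv$ lies in $D(A)$. By convexity, so do all points between it and $p$, and by the choice of $p$ they lie in $v$-tiles. The union of the $v$-tiles is closed, so $p$ also lies in a $v$-tile. Write $p=y+rv$ with $y$ in the base of that tile; again $r>0$.

  Being in two tiles, $p$ lies on a facet of each. The first facet contains $u$ because $s>0$, and the second contains $v$ because $r>0$. By genericity they span the same wall. This wall contains $p$ and $u-v=d$, hence all of $\ell$, a contradiction.

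  \smallskip\noindent\emph{Proof of (T1).}
  If (T1) fails for $\widehat A$, some generic line meets the relative interiors of bases $B_\sigma$ and $B_\tau$ with $\sigma\ne\tau$, say at $x$ and $y$. If $x=y$, the two bases span the same wall. One of $u,v$, say $u$, is outside this wall, and then $x+u$ is interior to two tiles. So we may assume that $y=x+sd$ with $s>0$.

  For small $\varepsilon>0$, the point $x+\varepsilon u$ is interior to no $v$-tile. Indeed, if $u\notin\lin B_\sigma$, it lies in the $u$-tile $B_\sigma+\RR_+u$. If $u\in\lin B_\sigma$, it lies in $B_\sigma$, which is then a facet of the tile $B_\sigma+\RR_+v$, so it is interior to no tile at all. Symmetrically, $y+\varepsilon v$ is interior to no $u$-tile.

  Take such an $\varepsilon<s/2$ for which $p=x+\varepsilon d$ and $p'=y-\varepsilon d$ lie on no wall. By convexity these two points are in $D(A)$, so they are interior to tiles $T$ and $T'$. Adding a nonnegative multiple of a generator keeps a point in the interior of a tile. The identities
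  \[
    p+\varepsilon v=x+\varepsilon u,\qquad p'+\varepsilon u=y+\varepsilon v
  \]
  therefore show that $T$ must be a $u$-tile and $T'$ a $v$-tile. But with $r=s-2\varepsilon>0$, the point $p+ru=p'+rv$ is then interior to both, contrary to (T1) for $A$.
\end{proof}

\begin{theorem}
  \label{thm:tiling}
  Every tiling matrix is a $\Pzero$-matrix.
\end{theorem}
\begin{proof}
  We use induction on $n$. Lemma~\ref{lem:sep} gives $a_{nn}\ge0$, which settles $n=1$. Let $n\ge2$, $\sigma\subseteq\kappa$ and $\alpha=\sigma\cup\{n\}$. For each $t>0$, Lemma~\ref{lem:reduce} and the induction hypothesis give $\widehat A\in\Pzero$. Linearity in the last column, followed by elimination with the last diagonal entry, yields
  \[
    \det A_{\alpha\alpha}+t\det A_{\sigma\sigma}
    =\det\begin{pmatrix}A_{\sigma\sigma}&A_{\sigma n}\\A_{n\sigma}&a_{nn}+t\end{pmatrix}
    =(a_{nn}+t)\det\widehat A_{\sigma\sigma}\ge0 .
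  \]
  Letting $t\to0$ gives $\det A_{\alpha\alpha}\ge0$, and letting $t\to\infty$ gives $\det A_{\sigma\sigma}\ge0$. Every principal minor has one of these two forms.
\end{proof}

\begin{corollary}[Stone's conjecture; first proved in \cite{ME}]
  \label{cor:stone}
  $\Ezerof\cap\Qzero\subseteq\Pzero$.
\end{corollary}
\begin{proof}
  Combine Lemma~\ref{lem:start} with Theorem~\ref{thm:tiling}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Theorem~\ref{thm:sign} compares minors along one edge of $\G(A)$ at a time. Example~\ref{ex:J} shows that $\Ezerof$ alone does not make the signs of different components agree. Under $\Qzero$, Miri and Effati compare them by carrying the degree along a path, and so must first show that strongly degenerate cones do not obstruct the path. Our induction hypothesis says nothing about cones that are not full, which is why that step disappears.

The reduction also avoids two obstacles pointed out in \cite{Ghosh}: principal submatrices need not inherit $\Qzero$, and adding $\varepsilon I$ need not preserve $\Ezerof$. Lemma~\ref{lem:reduce} takes a Schur complement in place of a principal submatrix, and it only has to preserve (T1) and (T2).

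Finally, (T2) implies $A\in\Qzero$. Together with the standard inclusion $\Pzero\subseteq\Ezerof$ \cite{CPS}, which was not used above, Lemma~\ref{lem:start} and Theorem~\ref{thm:tiling} show that the tiling matrices are exactly the members of $\Pzero\cap\Qzero$. This is a counterpart, with vanishing minors allowed, of the theorem of Samelson, Thrall and Wesler \cite{STW} that all principal minors are positive exactly when all $2^n$ complementary cones are full and tile $\RR^n$.

\end{document}
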